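# Capacity Upper Bounds for the Symmetric Relay Channel Beyond the Strengthened Cutset Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Cover's symmetric primitive relay channel, a relay and a destination observe the source through independent copies of one channel, and the relay reaches the destination over a bit pipe of rate $C_0$. Liu and Özgür bounded its capacity by reverse hypercontractivity, and their bounds were later superseded by the strengthened cutset bound of El Gamal, Gohari and Nair. We improve on the latter. For the Gaussian channel with power $P$ and noise variance $N$, we give a closed-form bound that is strictly smaller for all $P,N,C_0>0$. A second Gaussian bound raises the coefficient of $C_0^2$ in the gap to the cutset bound, as $C_0\to0$, from $2(1+N/P)$ to $(\frac32+\sqrt2)(1+N/P)$. For every symmetric relay channel with finite alphabets, we show that the strengthened cutset bound is tight only if $C_0=0$ or the capacity already equals that of an unlimited relay link.

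## I. Introduction

The primitive relay channel, posed by Cover in 1987 [1], has a source $X$, a relay that observes $Z$, and a destination that observes $Y$. The relay describes its observation to the destination over a noiseless link of rate $C_0$. In Cover's symmetric formulation, which we adopt throughout, $Y$ and $Z$ are independent and identically distributed given $X$. The capacity $C(C_0)$ is not known in general.

The cutset bound of Cover and El Gamal [2] gives $C(C_0)\le\min\{C(\infty),C(0)+C_0\}$. Zhang [3] used the blowing-up lemma to show that this can be strict. Explicit improvements based on concentration of measure were found by Xue [4], by Wu, Özgür and Xie [5], and for Gaussian noise by Wu and Özgür [6]. Liu and Özgür [7] sharpened them using reverse hypercontractivity. Their Gaussian bound is
$$C(C_0)\le \min\Big\{C(\infty),\ C(0)+\tfrac12\ln(1+2C_0)\Big\}.\tag{1}$$
Wu, Barnes and Özgür [8] proved by spherical rearrangement that $C(C_0)<C(\infty)$ for all finite $C_0$ in the Gaussian case. Bai, Wu and Özgür [9] reproved this by optimal transport. For discrete channels, Liu [10] determined the least $C_0$ with $C(C_0)=C(\infty)$.

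The best bound we know of for the symmetric channel is the strengthened cutset bound $\bar C(C_0)$ of El Gamal, Gohari and Nair [11], whose method was recently extended to diamond networks [12]. In the Gaussian case it recovers the result of [8] and reads
$$\bar C(C_0)=C(0)+\tfrac12\ln(1+g),\qquad \frac1g=\frac1{e^{2C_0}-1}+1+\frac NP.\tag{2}$$

In this paper we prove three results that go beyond $\bar C$.

1. For the Gaussian channel, $C(C_0)<\bar C(C_0)$ for all $P,N,C_0>0$, with a gap in closed form (Corollary 3).
2. For the Gaussian channel with $P,N$ fixed and $C_0\to0$ (Corollary 5),
$$C(C_0)\le C(0)+C_0-\Big(\frac32+\sqrt2\Big)\Big(1+\frac NP\Big)C_0^2+O(C_0^3).\tag{3}$$
The corresponding coefficient is $1$ in (1) and $2(1+N/P)$ in (2).
3. For every channel with finite alphabets, $C(C_0)<\bar C(C_0)$ whenever $C_0>0$ and $C(C_0)<C(\infty)$ (Corollary 8).

The auxiliary variable in $\bar C$ may depend on both $X$ and $Z$, whereas the relay sees only its own observation. Informally, a relay can imitate such a variable only by decoding part of the codeword. By symmetry the destination can then decode as much by itself, and so has less to gain from the relay. Our proofs quantify this by replacing the destination's observation with the relay's a little at a time.

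Several ingredients are borrowed. The reduction to two conditional entropies of the relay message follows [5]–[7]. The Gaussian proofs use the I-MMSE relation [13] and Föllmer's representation of entropy as the energy of a drift [14], [15]. The discrete proof starts from the auxiliary variable of [11], and uses a pigeonhole argument on conditional entropies of the kind found in [16], [17].

Section II states the problem and Section III collects known facts. The results are stated in Section IV and proved in Section V. Section VI discusses their limitations.

## II. Problem Formulation

Let $W$ be a channel from $\mathcal X$ to $\Omega$. The outputs are generated memorylessly according to $P_{YZ|X}(y,z|x)=W(y|x)W(z|x)$. A code of rate $R$ and blocklength $n$ consists of:

1. a codebook of $\lceil e^{nR}\rceil$ words, from which $X^n$ is drawn uniformly;
2. a relay message $J=f(Z^n)$ taking at most $e^{nC_0}$ values;
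3. a decoder that estimates the source message from $(Y^n,J)$.

The capacity $C(C_0)$ is the supremum of the rates attainable with vanishing average error probability. Thus $C(0)=\max I(X;Y)$, and we write $C(\infty)=\max I(X;Y,Z)$. In the Gaussian case $W(\cdot|x)=\mathcal N(x,N)$ and we require $\mathbb E|X^n|^2\le nP$, where $P,N>0$.

For any code, put
$$h_1=\tfrac1nH(J|X^n),\qquad h_2=\tfrac1nH(J|Y^n)\le C_0.\tag{4}$$
The following step of the cutset argument is standard [7, Proposition 1].

**Proposition 1.** *Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Along any sequence of codes of rate $R$ with vanishing error probability,*
$$R\le I(X_Q;Y_Q)+h_2-h_1+o(1)\le C(0)+h_2-h_1+o(1).\tag{5}$$

*Proof.* By Fano's inequality, $nR\le I(X^n;Y^n)+I(X^n;J|Y^n)+o(n)$. The first term is at most $nI(X_Q;Y_Q)$. The second equals $n(h_2-h_1)$, because $J-X^n-Y^n$ is a Markov chain. ∎

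## III. Preliminaries

### A. Notation

Logarithms are natural, and $t_+=\max\{t,0\}$. For random vectors in $\mathbb R^n$ we write $\langle F,F'\rangle=\frac1n\mathbb E[F\cdot F']$ and $\|F\|^2=\langle F,F\rangle$. In the Gaussian case we set
$$D=\frac P{P+N},\qquad S=e^{2C_0}-1,\qquad \psi(m)=\frac{Sm}{S+m},\qquad g=\psi(D).\tag{6}$$
This $g$ agrees with (2), which is [11, Proposition 2].

### B. Known bounds for finite alphabets

Let $\mathcal X$ and $\Omega$ be finite. Call a law *admissible* if it has the form $p(u,x)W(y|x)W(z|x)p(v|u,x,z)$ with $U,V$ finite. For such a law define
$$d=I(V;Z|U)-I(V;Y|U),\qquad \kappa=I(V;Z|X,U),\qquad \eta=I(V;X|Z,U).\tag{7}$$
The strengthened cutset bound [11, Proposition 1] states that $C(C_0)\le\bar C(C_0)\le C(\infty)$, where
$$\bar C(C_0)=\max\{I(X;Y)+d-\kappa:\ d\le C_0\}.\tag{8}$$
In [11], $U$ is constant and the objective has the equal form $I(X;Y,V)-I(V;X|Z)$. Allowing a general $U$ does not change (8): since $I(U;Y)=I(U;Z)$ and $I(U;Z|X)=0$, merging $U$ into $V$ preserves $d$ and $\kappa$.

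The set $\mathcal K$ of all tuples $(P_X,d,\kappa,\eta)$ is convex and compact. Indeed, for constant $U$ the tuple is determined by $P_{XZ}$, $H(Y|V)-H(Z|V)$, $H(Z|X,V)$ and $H(X|Z,V)$. By the support lemma [18, Appendix C], $|\mathcal X||\Omega|+2$ values of $V$ suffice to preserve these. The tuples with constant $U$ therefore form a compact set, and $\mathcal K$ is its convex hull.

We also use [7, Lemma 8]. It states that $h_2\le(\alpha-1)t+h_1/(1-e^{-t})$ for all $t>0$, where $\alpha=\sum_y\max_xW(y|x)\le|\Omega|$. Since $1/(1-e^{-t})\le1+1/t$, it gives
$$h_2-h_1\le2\sqrt{|\Omega|\,h_1}.\tag{9}$$

### C. Estimation in Gaussian noise

Let $\Theta$ be a square-integrable random vector and $U$ any side information. Let $O=\sqrt\gamma\,\Theta+G$, with $G$ standard Gaussian and independent of $(\Theta,U,J)$. The I-MMSE relation [13] states that $\frac{d}{d\gamma}I(\Theta;O|U)=\frac12\mathbb E|\Theta-\mathbb E[\Theta|U,O]|^2$. Applying it to both terms of $I(J;O|U)=I(\Theta;O|U)-I(\Theta;O|U,J)$ gives
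$$-\frac{d}{d\gamma}\,\frac1nH(J|U,O)=\frac12\big\|\mathbb E[\Theta|U,O,J]-\mathbb E[\Theta|U,O]\big\|^2.\tag{10}$$

Let $M(\gamma)=\|X^n-\mathbb E[X^n|\sqrt\gamma X^n+G]\|^2$, where $\|X^n\|^2\le P$. Then
$$M(\gamma)\le\frac1{1/P+\gamma}\quad(\gamma\ge0),\qquad M(\gamma)\le\frac{M(1)}{1+(\gamma-1)M(1)}\quad(\gamma\ge1).\tag{11}$$
Both bounds are standard. The first follows from linear estimation. The second follows by linearly combining the optimal estimate at signal-to-noise ratio $1$ with an independent observation at ratio $\gamma-1$.

## IV. Main Results

### A. Gaussian channels

Fix $C_0>0$. For a given code, define $q\in[0,1]$ by
$$\|X^n-\mathbb E[X^n|Y^n]\|^2=(1-q)DN.$$
Linear estimation guarantees an error of at most $DN$, so $q$ measures how much better the destination can do without the relay. For $\tau\in(0,1)$ let
$$\lambda_\tau=\frac{(1-\tau)g^2(1+S)}{S^2\,(1+(1-\tau)g)}\in(0,1),\qquad A_\tau=\frac{1-\lambda_\tau}4\ln\frac{\lambda_\tau}{\lambda_\tau-2D\tau}.$$
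We use only those $\tau$ with $2D\tau<\lambda_\tau$. All sufficiently small $\tau>0$ qualify.

**Lemma 2.** *For every code and every $\tau\in(0,1)$ with $2D\tau<\lambda_\tau$,*
$$h_2-h_1\le\tfrac12\ln\big(1+\psi((1-q)D)\big),\tag{12}$$
$$h_2-h_1\le\tfrac12\ln\big(1+(1-\tau)g\big)+qA_\tau.\tag{13}$$

Using only $q\ge0$ in (12) recovers the known bound (2). The improvement arises because (12) beats (2) when $q>0$, while (13) beats it when $q$ is small.

**Corollary 3.** *Consider the symmetric Gaussian relay channel with any $P,N,C_0>0$, and let $A=g^2/(2D(1+g))$. For every $\tau\in(0,1)$ with $2D\tau<\lambda_\tau$,*
$$C(C_0)\le\bar C(C_0)-\frac{A}{2(A+A_\tau)}\ln\frac{1+g}{1+(1-\tau)g}<\bar C(C_0).\tag{14}$$

*Proof.* The function $m\mapsto\frac12\ln(1+\psi(m))$ is concave, with derivative $A/D$ at $m=D$. Hence (12) gives $h_2-h_1\le\frac12\ln(1+g)-qA$. Average this inequality and (13) with weights proportional to $A_\tau$ and $A$. The terms in $q$ cancel, and Proposition 1 gives (14). ∎

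For small relay rates, a different combination of the same estimates gives more.

**Lemma 4.** *For every code with $h_2>h_1$ there is $\xi\in(0,h_1)$ such that*
$$\frac{(h_2-\xi)^2}{h_1-\xi}+\frac{(h_2-\xi)^2}{\xi}+\frac{\big(h_2-(1+2D)\xi\big)_+^2}{\xi}\le2D.\tag{15}$$
*Consequently, with $K=(\frac32+\sqrt2)(1+\frac NP)$, every code satisfies*
$$h_1\ge K\,\frac{(h_2-h_1)^2}{1+2(h_2-h_1)}.\tag{16}$$

**Corollary 5.** *For the symmetric Gaussian relay channel with $C_0>0$, the gain $\Gamma=C(C_0)-C(0)$ is at most the supremum of $h_2-h_1$ over all real numbers $0<\xi<h_1<h_2\le C_0$ satisfying (15). Moreover,*
$$\Gamma+\frac{K\Gamma^2}{1+2\Gamma}\le C_0.\tag{17}$$
*In particular, (3) holds as $C_0\to0$ with $P,N$ fixed.*

*Proof.* The first claim follows from Lemma 4 and Proposition 1. By (16) and $h_2\le C_0$, inequality (17) holds with $h_2-h_1$ in place of $\Gamma$. Its left side is continuous and increasing, so Proposition 1 gives (17). Inverting (17) near zero gives (3). ∎

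For illustration, the table lists numerical values of the bounds on $C(C_0)-C(0)$, in nats, at $P/N=0.5$. Corollary 3 is evaluated at $\tau=0.15$ in the first two rows and at $\tau=0.09$ in the last.

| $C_0$ | Bound (1) | Bound (2) | Corollary 3 | Corollary 5, using (15) |
|---|---|---|---|---|
| 0.05 | 0.0477 | 0.0385 | 0.0371 | 0.0361 |
| 0.10 | 0.0912 | 0.0625 | 0.0599 | 0.0584 |
| 0.25 | 0.1438 | 0.0995 | 0.0967 | 0.0969 |

### B. Discrete memoryless channels

Let $W$ be any channel with finite alphabets; zero transition probabilities are allowed. Fix $C_0>0$ with $\bar C(C_0)<C(\infty)$.

The function $\bar C$ is nondecreasing, and it is concave because $\mathcal K$ is convex and $I(X;Y)$ is concave in $P_X$. Choose a supporting line at $C_0$, so that
$$\bar C(c)\le\Lambda+\lambda c\ \text{ for all }c\ge0,\qquad \bar C(C_0)=\Lambda+\lambda C_0.$$
Taking $V=Z$ in (8) shows that $\bar C(c)=C(\infty)$ for $c\ge\ln|\Omega|$, so $\lambda>0$. Also $\Lambda\ge\bar C(0)=C(0)$ and $\bar C(C_0)\le C(0)+C_0$, so $\lambda\le1$. Every admissible law satisfies
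$$I(X;Y)+(1-\lambda)d-\kappa\le\Lambda.\tag{18}$$
For $d\ge0$ this follows from $I(X;Y)+d-\kappa\le\bar C(d)$. For $d<0$ the left side is at most $C(0)$.

Put $\bar\Gamma=\bar C(C_0)-C(0)\ge\lambda C_0>0$ and $\kappa_0=\bar\Gamma^2/(16|\Omega|)$. For each integer $L\ge1$ define
$$\Delta_L=\Lambda-\max\Big\{I(X;Y)+(1-\lambda)d-\max\{\kappa,\kappa_0\}:\ \eta\le\frac{\ln|\mathcal X|}L\Big\}.\tag{19}$$
The outer maximum is over admissible laws, so this is a single-letter optimization over $\mathcal K$. The sequence $\Delta_L$ is nondecreasing, and it is nonnegative by (18).

**Lemma 6.** *$\Delta_L>0$ for all sufficiently large $L$.*

**Lemma 7.** *Suppose $\Delta_L>0$, and let $\delta_L=(1+2\ln|\Omega|/\Delta_L)^{-L}\ln|\Omega|$. Every code with $h_1\ge\kappa_0$ satisfies*
$$I(X_Q;Y_Q)+(1-\lambda)h_2-h_1\le\Lambda-\delta_L+O(1/n),\tag{20}$$
*where the last term does not depend on the code.*

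**Corollary 8.** *Consider a symmetric relay channel with finite alphabets. If $C_0>0$ and $\bar C(C_0)<C(\infty)$, then for all sufficiently large $L$,*
$$C(C_0)\le\bar C(C_0)-\min\{\bar\Gamma/2,\ \delta_L\}<\bar C(C_0).\tag{21}$$
*For arbitrary $C_0\ge0$, the equality $C(C_0)=\bar C(C_0)$ holds if and only if $C_0=0$ or $C(C_0)=C(\infty)$.*

*Proof.* Take $L$ as in Lemma 6, and suppose that a rate $R>C(0)+\bar\Gamma/2$ is achievable. By (5) and (9), the corresponding codes have $h_1\ge\kappa_0$ for large $n$. Then (5), (20) and $h_2\le C_0$ give $R\le\Lambda+\lambda C_0-\delta_L$. This proves (21).

If $C_0>0$ and $C(C_0)=\bar C(C_0)$, then (21) forces the common value to be $C(\infty)$. The converse follows from $\bar C(0)=C(0)$ and $C(C_0)\le\bar C(C_0)\le C(\infty)$. ∎

*Remark 1.* For the binary symmetric channel with crossover probability $p\in(0,\frac12)$, the least $C_0$ with $C(C_0)=C(\infty)$ is the binary entropy of $2p(1-p)$; see [10]. The strengthened cutset bound is therefore loose at every positive rate below this value.

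## V. Proofs

### A. An interpolation formula

In the Gaussian proofs we rescale so that $N=1$, and write $X=X^n$. Then $D=P/(1+P)$ and $M(1)=(1-q)D$. Let $B,B'$ be standard Brownian motions in $\mathbb R^n$, independent of each other and of $X$. Set
$$Z(s)=sX+B(s),\qquad Y(r)=rX+B'(r),$$
and identify $Z^n=Z(1)$ and $Y^n=Y(1)$.

For $s\in[0,1)$ and $r\in[0,1]$, consider the orthogonal projection
$$TF=\mathbb E[F|Z(s),Y(r),J]-\mathbb E[F|Z(s),Y(r)].$$
With $\nu=(B(1)-B(s))/(1-s)$, define
$$a=TX,\qquad c=T\nu,\qquad u=a+c,$$
$$b=\mathbb E[\nu|X,Z(s),J],\qquad \varepsilon=X-\mathbb E[X|Z(s),Y(r)].$$
We suppress the dependence on $(s,r)$. The vector $b$ is the Föllmer drift of the relay noise given $(X,J)$, and it does not depend on $r$. Since $Z(1)=Z(s)+(1-s)(X+\nu)$, we have $TZ(1)=(1-s)u$.

**Lemma 9.**

*(i) We have $Tb=c$, $T\varepsilon=a$, $\langle b,\varepsilon\rangle=0$ and $\|\varepsilon\|^2=M(s+r)$. For fixed $s$, $\|c\|$ is nondecreasing in $r$.*

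*(ii) Let $r:[0,1]\to[0,1]$ be continuous and piecewise $C^1$, with $r(0)=1$. Then, evaluating at $(s,r(s))$,*
$$h_1=\frac12\int_0^1\|b\|^2\,ds,\qquad h_2=\frac12\int_0^1\big(\|u\|^2+r'(s)\|a\|^2\big)\,ds.\tag{22}$$

*(iii) If $r=0$ and $0<\alpha<1-2D(1-s)$, then*
$$\|u\|^2\le\frac{\|c\|^2}{\alpha}+\frac{qD}{1-\alpha-2D(1-s)}.\tag{23}$$

*Proof.* (i) Since $B'$ is independent of $(X,B)$, we also have $b=\mathbb E[\nu|X,Z(s),Y(r),J]$. Hence $Tb=T\nu=c$ and $\langle b,\varepsilon\rangle=\langle\nu,\varepsilon\rangle$. The latter vanishes because $\nu$ is centered and independent of $(X,Z(s),Y(r))$. The identity $T\varepsilon=a$ is immediate. Since $Z(s)+Y(r)$ is sufficient for $X$, we have $\|\varepsilon\|^2=M(s+r)$.

For $r_1<r_2$, the vector $Y(r_1)$ is a multiple of $Y(r_2)$ plus noise independent of $(X,B,Y(r_2))$. So $c$ at $r_1$ is a conditional expectation of $c$ at $r_2$, and its norm is no larger.

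(ii) Let $\Phi(s,r)=\frac1nH(J|Z(s),Y(r))$. Formula (10) with $\Theta=X$ and $U=Z(s)$ gives $\partial_r\Phi=-\frac12\|a\|^2$.

Next write $Z(s)=sZ(1)+(B(s)-sB(1))$. The last term has variance $s(1-s)$ per coordinate and is independent of $(X,B(1),B')$. Thus $Z(s)$ is a Gaussian observation of $Z(1)$ with $\gamma=s/(1-s)$, and $d\gamma/ds=(1-s)^{-2}$. Apply (10) with $\Theta=Z(1)$, first with $U=Y(r)$ and then with $U=X$. This gives
$$\partial_s\Phi=-\tfrac12\|u\|^2,\qquad \frac d{ds}\,\frac1nH(J|X,Z(s))=-\tfrac12\|b\|^2.$$

These derivatives are continuous for $s<1$. Indeed, $X$ and $J$ take finitely many values, so by Bayes' rule $a,b,c$ are almost surely continuous in $(s,r)$. Their fourth moments are locally bounded, so they are also continuous in mean square.

Finally, $H(J|Z(s))=H(J|Z(t),\,t\le s)$, and this tends to zero as $s\uparrow1$ by martingale convergence. Integrating from $s=0$, where the two entropies equal $h_2$ and $h_1$, gives (22). The integrals converge absolutely because $\|a\|$ is bounded and $\|c\|\le\|b\|$.

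(iii) Let $\hat X=\mathbb E[X|Z(1)]$. By orthogonality and the power constraint,
$$\|\hat X-DZ(1)\|^2=\|X-DZ(1)\|^2-M(1)\le D-M(1)=qD.$$
When $r=0$, the Markov chain $X-Z(1)-(Z(s),J)$ gives $T\hat X=a$. Put $k=D(1-s)$. Applying $T$ to $\hat X-DZ(1)$ yields $\|a-ku\|^2\le qD$. Since $(1-k)u=c+(a-ku)$, the Cauchy–Schwarz inequality gives
$$(1-k)^2\|u\|^2\le\big(\|c\|+\sqrt{qD}\big)^2\le(1-2k)\Big(\frac{\|c\|^2}\alpha+\frac{qD}{1-\alpha-2k}\Big).$$
As $1-2k\le(1-k)^2$, inequality (23) follows. ∎

### B. Proof of Lemma 2

Both inequalities come from one family of paths. Fix $m\in(0,D]$ and $\theta\in(0,1]$, and put
$$w=\theta\psi(m),\quad v_0=\frac{w(1+S)}{S(1+w)},\quad v_1=\frac wS,\quad \lambda=\frac{v_0v_1}\theta,\quad \sigma=\frac{v_0-v_1}\theta.$$
Since $0<w<S$, we have $0<v_1<v_0<1$. Direct computation gives
$$\lambda=\frac{v_0\psi(m)}S<1,\quad \sigma=\psi(m)(1-v_0),\quad \frac{1-v_1}{1-v_0}=1+w,\quad \frac{v_0}{v_1}=\frac{1+S}{1+w}.\tag{24}$$
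For $0\le s\le\theta$ let $v=v_0-\sigma s$ and $r(s)=1-\lambda s/(v_0v)$. Then $r(0)=1$, $r(\theta)=0$ and $r'=-\lambda/v^2$. For $s>\theta$ let $r(s)=0$. On $[0,\theta]$ we have
$$\sigma\Big(\frac1m-1+s+r(s)\Big)=(1-v)\Big(1-\frac\lambda v\Big).\tag{25}$$
Indeed, both sides have derivative $\sigma(1-\lambda/v^2)$. They agree at $s=0$ by (24) and the identity $1-\psi(m)/S=\psi(m)/m$.

For $s<\theta$, Lemma 9(i) gives
$$\begin{aligned}
\|b\|^2+\Big(1-\frac\lambda v\Big)^2M(s+r)&=\Big\|b+\Big(1-\frac\lambda v\Big)\varepsilon\Big\|^2\\
&\ge\Big\|u-\frac\lambda v\,a\Big\|^2\\
&=(1-\lambda)\big(\|u\|^2+r'\|a\|^2\big)+\lambda\Big\|u-\frac av\Big\|^2.
\end{aligned}\tag{26}$$
The inequality results from applying $T$, and the last line from expanding the squares.

Suppose now that
$$M(s+r(s))\le\frac1{1/m-1+s+r(s)}\qquad\text{for }0\le s<\theta.\tag{27}$$
Then (25), the substitution $dv=-\sigma\,ds$ and (24) give
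$$\frac12\int_0^\theta\Big(1-\frac\lambda v\Big)^2M(s+r)\,ds\le\frac12\int_{v_1}^{v_0}\Big(\frac{1-\lambda}{1-v}-\frac\lambda v\Big)dv=\frac12\ln(1+w)-\lambda C_0.$$
Express $(1-\lambda)h_2-h_1$ by (22). Use (26) for $s<\theta$ and $\|b\|\ge\|c\|$ for $s>\theta$. Adding $\lambda h_2\le\lambda C_0$, we obtain
$$h_2-h_1\le\frac12\ln(1+w)+\frac12\int_\theta^1\big((1-\lambda)\|u\|^2-\|c\|^2\big)\,ds.\tag{28}$$

*Proof of (12).* If $M(1)=0$, then $X$ is a function of $Y^n$ and $h_2-h_1=0$. Otherwise take $m=M(1)$ and $\theta=1$. The function $s+r(s)$ is concave and equals $1$ at both endpoints, so it is at least $1$. The second bound in (11) therefore gives (27), and (28) becomes (12).

*Proof of (13).* Take $m=D$ and $\theta=1-\tau$, so that $\lambda=\lambda_\tau$. Since $1/D-1=1/P$, the first bound in (11) gives (27). By (23) with $\alpha=1-\lambda$, the last term of (28) is at most
$$\frac12\int_0^\tau\frac{(1-\lambda)qD}{\lambda-2Dt}\,dt=qA_\tau.$$
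This proves (13). ∎

### C. Proof of Lemma 4

We compute $h_2$ along two paths, one lying below the other.

First take $r(s)=1-s$, and put $\xi=\frac12\int_0^1\|c\|^2ds$ and $\beta=\int_0^1\langle a,c\rangle\,ds$. By (22) and $Tb=c$,
$$h_2=\beta+\xi,\qquad \frac12\int_0^1\|b-c\|^2ds=h_1-\xi.$$
In particular $\beta\ge h_2-h_1>0$. Since $T$ is an orthogonal projection, Lemma 9(i) gives
$$\langle a,c\rangle+\langle\varepsilon-a,b-c\rangle=0,\qquad \|a\|^2+\|\varepsilon-a\|^2=M(1).$$
By the Cauchy–Schwarz inequality,
$$\beta^2\le2\xi\int_0^1\|a\|^2ds,\qquad \beta^2\le2(h_1-\xi)\int_0^1\|\varepsilon-a\|^2ds.$$
Hence $0<\xi<h_1$ and
$$\frac{\beta^2}\xi+\frac{\beta^2}{h_1-\xi}\le2(1-q)D.\tag{29}$$

Next fix $z>0$, let $\tau=1/(1+2D+z)$, and take $r(s)=(1-s/(1-\tau))_+$. This path lies below the first one. By Lemma 9(i), $\frac12\int_0^1\|c\|^2ds\le\xi$ along it. For $s<1-\tau$, the Cauchy–Schwarz inequality gives
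$$\|u\|^2+r'\|a\|^2=\|a+c\|^2-\frac{\|a\|^2}{1-\tau}\le\frac{\|c\|^2}\tau.$$
For $s>1-\tau$ we have $r=0$ and $1-\tau-2D(1-s)\ge z\tau$. So (23) with $\alpha=\tau$ gives $\|u\|^2\le\|c\|^2/\tau+qD/(z\tau)$. By (22),
$$h_2\le(1+2D+z)\xi+\frac{qD}{2z}.$$
Taking the infimum over $z$ yields $\beta-2D\xi\le\sqrt{2qD\xi}$, that is,
$$\frac{(\beta-2D\xi)_+^2}{\xi}\le2qD.\tag{30}$$
The sum of (29) and (30) is (15).

Inequality (16) is trivial if $h_2=h_1$. Otherwise, insert $(\beta-2D\xi)_+^2\ge\beta^2-4D\xi\beta$ into (15) and use the Cauchy–Schwarz inequality once more:
$$2D(1+2\beta)\ge\beta^2\Big(\frac1{h_1-\xi}+\frac2\xi\Big)\ge\frac{(1+\sqrt2)^2\beta^2}{h_1}.$$
Thus $h_1\ge K\beta^2/(1+2\beta)$. The right side increases in $\beta$, and $\beta\ge h_2-h_1$, which gives (16). ∎

### D. Proof of Lemma 6

Suppose that $\Delta_L=0$ for every $L$. By compactness of $\mathcal K$, some admissible law has $\eta=0$ and
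$$I(X;Y)+(1-\lambda)d-\max\{\kappa,\kappa_0\}=\Lambda.$$
This law attains equality in (18). Also $(1-\lambda)d\ge\kappa_0>0$, because $I(X;Y)\le\Lambda$. So there is a value of $U$, of positive probability, given which $I(V;Z)>I(V;Y)$ and $I(V;X|Z)=0$.

We work conditionally on this value and change only $p(v|x,z)$. To contradict (18), it suffices to increase
$$F=(1-\lambda)\big(I(V;Z)-I(V;Y)\big)-I(V;Z|X).$$
By the chain rule,
$$F=I(V;X)-(1-\lambda)I(V;Y)-\lambda I(V;Z)-I(V;X|Z).\tag{31}$$
Replace $p(v|x,z)$ by $(1-t)p(v|x,z)+t\,p(v|x)$ for small $t>0$. The laws of $(X,V)$, $(X,Z)$ and $(V,Y)$ do not change. The law of $(X,V,Z)$ becomes $\mu_t=(1-t)\mu_0+t\mu_1$, where $\mu_0$ is its original law and $\mu_1$ is the law of $(X,V,Y)$.

*Case 1: $\mu_1\ll\mu_0$.* Then $\mu_t$ is a probability law with fixed support for all small $|t|$, including negative $t$. So $I(V;X|Z)$ is smooth in $t$, nonnegative, and zero at $t=0$. It is therefore $O(t^2)$. By convexity of mutual information in the channel, $I(V;Z)$ decreases by at least $t$ times the original value of $I(V;Z)-I(V;Y)$. Since $\lambda>0$, (31) shows that $F$ increases for small $t>0$.

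*Case 2: $\mu_1$ puts mass $\omega>0$ outside the support of $\mu_0$.* Up to terms that do not depend on $t$,
$$F=H(X,V,Z)-(1-\lambda)H(V,Z).$$
The first entropy changes by $\omega t\ln(1/t)+O(t)$. The second changes by $\omega't\ln(1/t)+O(t)$, where $\omega'$ is the $\mu_1$-mass of the pairs $(v,z)$ that are impossible under $\mu_0$. Since $\omega'\le\omega$, the change in $F$ is at least $\lambda\omega t\ln(1/t)-O(t)$. This is positive for small $t$. ∎

### E. Proof of Lemma 7

We first reveal $k$ coordinates of $Z^n$ to the destination. We then exchange the other coordinates of $Y^n$ for those of $Z^n$, one at a time. For a suitable $k$, the last steps of the exchange have small $\eta$.

*Symmetrization.* Let $\Pi$ be a uniformly random permutation, independent of everything else, and relabel coordinate $\Pi(i)$ as $i$. The tuples $(X_i,Y_i,Z_i,\Pi(i))$ are then exchangeable given $J$, and $J$ is a function of $(\Pi,Z^n)$. Each $X_i$ has the law of $X_Q$.

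*The exchange.* Fix $0\le k<n$. For $k<j\le n$ let
$$U_j=(\Pi,Z^{j-1},Y^k,Y_{j+1}^n).$$
The law of $(U,X,Y,Z,V)=(U_j,X_j,Y_j,Z_j,J)$ is admissible. Denote its quantities (7) by $d_j,\kappa_j,\eta_j$. We estimate them in turn.

First, $d_j=H(J|U_j,Y_j)-H(J|U_j,Z_j)$. The tuples $(U_j,Z_j)$ and $(U_{j+1},Y_{j+1})$ consist of the same variables, so the sum telescopes:
$$\sum_{j>k}d_j=H(J|\Pi,Y^n,Z^k)\ge nh_2-k\ln|\Omega|.\tag{32}$$

Second, for $1\le j\le n$ put
$$\gamma_j=I(J;Z_j|\Pi,X^n,Z^{j-1})=H(Z_j|X_j)-H(Z_j|\Pi,X^n,Z^{j-1},J).$$
Then
$$\sum_{j=1}^n\gamma_j=nh_1,\qquad 0\le\gamma_1\le\dots\le\gamma_n,\qquad \kappa_j\le\gamma_j.\tag{33}$$
The first relation is the chain rule. The second follows from exchangeability, since conditioning reduces entropy. For the third, write $\kappa_j=H(Z_j|X_j)-H(Z_j|X_j,U_j,J)$ and add $(X^n,Y^n)$ to the conditioning in the last term. Then $Y^n$ can be dropped, because it is independent of $(Z^n,J)$ given $(\Pi,X^n)$.

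Third, let $\varphi(i)=H(X_n|\Pi,Z^n,Y^i)$ for $0\le i<n$. This function is nonincreasing, with values in $[0,\ln|\mathcal X|]$. Since $J$ is a function of $(U_j,Z_j^n)$,
$$\eta_j\le H(X_j|U_j,Z_j)-H(X_j|U_j,Z_j^n)=\varphi(k)-\varphi(k+n-j).\tag{34}$$
The equality uses exchangeability and $P_{Y|X}=P_{Z|X}$. In both entropies every coordinate is observed at least once, and coordinate $j$ exactly once. The numbers of coordinates observed twice are $k$ and $k+n-j$.

*Choice of $k$.* Let $\rho=(1+2\ln|\Omega|/\Delta_L)^{-1}$ and $k_l=\lfloor\rho^l(n-1)\rfloor$ for $0\le l\le L$. For large $n$ these integers are distinct. The $L$ differences $\varphi(k_l)-\varphi(k_{l-1})$ sum to at most $\ln|\mathcal X|$, so one of them is at most $\ln|\mathcal X|/L$. For this $l$, take $k=k_l$ and $t=k_{l-1}-k_l$.

The last $t$ indices $j=n-t+1,\dots,n$ all exceed $k$. By (34), they satisfy $\eta_j\le\ln|\mathcal X|/L$. Mix their laws uniformly, including the index $j$ in $U$. The result is an admissible law whose $d,\kappa,\eta$ are the corresponding averages.

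By (33), the average of $\gamma_j$ over these indices is at least $\kappa$, and also at least $h_1\ge\kappa_0$. Definition (19) therefore gives
$$\sum_{j>n-t}\big(I(X_Q;Y_Q)+(1-\lambda)d_j-\gamma_j\big)\le t(\Lambda-\Delta_L).$$
For $k<j\le n-t$ the same summand is at most $\Lambda$, by (18) and (33). Also $I(X_Q;Y_Q)\le\Lambda$. Combining these bounds with (32) and (33), we get
$$\begin{aligned}
n\big(I(X_Q;Y_Q)+(1-\lambda)h_2-h_1\big)&\le n\Lambda+k\ln|\Omega|-t\Delta_L\\
&=n\Lambda+n\rho^l\big(\ln|\Omega|-(\rho^{-1}-1)\Delta_L\big)+O(1)\\
&=n\Lambda-n\rho^l\ln|\Omega|+O(1).
\end{aligned}$$
Since $\rho^l\ge\rho^L$, this proves (20). ∎

## VI. Discussion

The results above do not determine the capacity, and we do not claim that the constant $\frac32+\sqrt2$ is optimal. Lemma 4 compares only two paths in the $(s,r)$ plane, and further paths might improve it.

The discrete gap $\delta_L$ is defined by a finite-dimensional optimization, but it can be extremely small. Its proof uses finite alphabets, so it does not cover all the channels with bounded density treated in [7]. Both arguments rely on the relay and the destination having the same channel.

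Finally, [11] also contains a bound with an auxiliary receiver, which is shown there to help for certain channels whose relay output is independent of the input. We know of no evaluation of that bound which improves on $\bar C$ for a symmetric channel, and we have not compared our bounds with it.
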